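# On the Size of Fourier Hypotheses for Disjoint DNF

Claude

*Autonomous unpublished manuscript*

Keywords: Computational Learning, Disjoint DNF, Decision Trees, Fourier Transform, Polynomial Threshold Functions.

## 1 Introduction

Khardon [9] extended the Fourier learning results of Kushilevitz and Mansour [11] from decision trees to Disjoint DNF, where no assignment satisfies two terms. His hypothesis is the sign of a linear combination of parity functions, and for exact learning of Disjoint $\log n$ DNF it has at most $n^2$ parities. We ask how much shorter such a hypothesis could be. The Fourier expansion itself can have $\Omega(n^2)$ non-zero coefficients, even for a tree of depth $\log n$. However, a hypothesis only needs the right sign, and it may use arbitrary parities with arbitrary real coefficients.

We determine the exponent for both classes, and the two answers differ.

* Every decision tree of depth $\log n$ has an exact hypothesis with at most $n^{\log 3}\approx n^{1.585}$ parities. For an explicit tree, every exact hypothesis needs $\Omega(n^{\log 3}/\log n)$ parities.
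* For an explicit Disjoint $\log n$ DNF, every hypothesis needs $n^{2-o(1)}$ parities. This holds even if the hypothesis may err on an $n^{-3}$ fraction of the inputs.

Thus the quadratic bound of [9] can be improved for decision trees, but its exponent is optimal for the larger class treated there. The lower bounds concern hypotheses of this form, however they are found. They do not bound the number of queries, and they do not cover constant error.

The quantity we study is also called polynomial threshold density. For either class we know of no earlier lower bound above $n^{1+o(1)}$, and the standard methods do not give one. Let $f$ be a Disjoint $\log n$ DNF with $m\le n$ terms.

* Bruck's bound [2] is at most the sum of the absolute Fourier coefficients of $2f-1$, which is at most $2m+1$.
* The sign-rank method [6] gives at most $m+1$, since each term has rank at most one under any partition of the variables.
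* The reduction of Krause and Pudlák [10] gives $2^d$ from threshold degree $d$, and here $d\le\log n$.
* Counting shows that most functions of $2\log n$ variables need $\Omega(n^2)$ parities (see [13]). It cannot do this for our classes, whose members are described by $O(n\log^2n)$ bits.

Our method attaches a private variable to each term and studies the part of the hypothesis that multiplies this variable. In any collection of terms, one of these parts must be concentrated on its own term. We then arrange the terms so that such concentration requires many parities.

### Fourier Transform and Sparse Hypotheses

Logarithms are to base 2, and expectations are over the uniform distribution $U$. A real function on the boolean cube is written as $g=\sum_Z\hat g(Z)\chi_Z$, where $\chi_Z(x)=\prod_{i\in Z}(-1)^{x_i}$. It is *$t$-sparse* if at most $t$ coefficients are non-zero; $t$ need not be an integer. We write $\|g\|^2=E[g^2]=\sum_Z\hat g(Z)^2$, and $\|g\|_Y^2=E[g^2\,1_Y]$ for a set $Y$. A conjunction is identified with its set of satisfying assignments. We need three standard facts.

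1. Fixing variables preserves $t$-sparsity. If $g$ is $t$-sparse, then
$$|g(x)|\le\sum_Z|\hat g(Z)|\le\min\{\sqrt t\,\|g\|,\ t\,E|g|\}.$$
In particular, $\|g\|_Y^2\le t\,U(Y)\,\|g\|^2$.

2. (Bruck and Smolensky [3].) Suppose $\sum_Z|\hat g(Z)|\le A$. With probability $|\hat g(Z)|/A$ choose $\pm A\chi_Z$, with the sign of $\hat g(Z)$, and with the remaining probability choose $0$. By Hoeffding's inequality, the average $v$ of $M$ independent choices satisfies, for each $x$,
$$Prob\big[\,|v(x)-g(x)|\ge\eta\,\big]\le2e^{-M\eta^2/(2A^2)}.$$

3. (Shearer's inequality [4].) Let $\mathcal S$ be a finite set of tuples. Let $C_1,\ldots,C_K$ be sets of coordinates that cover every coordinate exactly $d$ times. Then $|\mathcal S|^d$ is at most the product of the sizes of the projections of $\mathcal S$ to $C_1,\ldots,C_K$.

**Definition 1** *Let* $\mathrm{sign}(h)$ *be 1 where $h>0$ and 0 elsewhere. A real function $h$ is a* hypothesis with error $\epsilon$ *for $f$ if* $Prob_U[f\ne\mathrm{sign}(h)]\le\epsilon$. *It is* exact *if* $f=\mathrm{sign}(h)$.

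The following is the bound behind the exact learning result of [9].

**Theorem 1 ([9])** *A Disjoint $\log n$ DNF with $m$ terms is $mn$-sparse.*

Disjointness allows at most $n$ satisfiable terms, so there is always an $n^2$-sparse exact hypothesis. Also, for any disjoint DNF with $m$ terms, item 2 applied to $2f-1$ gives an $O(m^2\log(2/\epsilon))$-sparse hypothesis with error $\epsilon$.

Both lower bounds use the following setting. Let $T_1,\ldots,T_m$ be pairwise disjoint conjunctions over variables $x$, some of which may be unsatisfiable. With new variables $y_1,\ldots,y_m$, put
$$f(x,y)=\bigvee_{i=1}^m\big(T_i(x)\wedge y_i\big).$$
For a $t$-sparse function $h(x,y)$, where $t\ge1$, define
$$h_i(x)=E_y\big[h(x,y)(2y_i-1)\big],$$
and let $t_i$ be the number of non-zero coefficients of $h_i$. These come from the parities of $h$ whose only $y$ variable is $y_i$. Therefore
$$\sum_i t_i\le t. \tag{1}$$
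Call $x$ *reliable* if $f(x,y)\ne\mathrm{sign}(h(x,y))$ for at most a $1/(4t)$ fraction of the $y$'s. Put $L=8\ln(2t)$.

**Lemma 1** *Let $Y$ be a non-empty set of reliable assignments, each of which satisfies one of $T_1,\ldots,T_m$. Then for some $i$ such that $T_i$ meets $Y$,*
$$0<\|h_i\|_Y^2\le L\,\|h_i\|_{Y\cap T_i}^2 .$$

**Proof:** Fix $x\in Y\cap T_i$, and let $g(y)=h(x,y)$ and $a=E|g|$. Since $x$ is reliable, $g$ is positive somewhere, so $a>0$. By item 1, $|g|\le ta$. Wherever the hypothesis is correct we have $g(y)(2y_i-1)=|g(y)|$. Hence
$$h_i(x)\ge a-2\cdot ta\cdot\frac1{4t}=\frac a2 .$$

Let $u$ be the unit vector in the direction of $(h_1(x),\ldots,h_m(x))$, and let $X=\sum_ju_j(2y_j-1)$. Then $E[e^{\lambda X}]\le e^{\lambda^2/2}$ for all real $\lambda$. Let $\nu$ be the distribution on $y$ with density $|g|/a$. This density is at most $t$, so Jensen's inequality gives, for $\lambda>0$,
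$$e^{\lambda E_\nu|X|}\le E_\nu\big[e^{\lambda|X|}\big]\le2t\,e^{\lambda^2/2}.$$
Taking $\lambda=\sqrt{2\ln(2t)}$ yields $E_\nu|X|\le\sqrt{2\ln(2t)}$. Consequently
$$\sum_jh_j(x)^2=\big(E[gX]\big)^2\le2\ln(2t)\,a^2\le L\,h_i(x)^2 .$$

Let $I$ be the set of indices $i$ for which $T_i$ meets $Y$. Summing over $x\in Y$ gives
$$\sum_{i\in I}\|h_i\|_Y^2\le L\sum_{i\in I}\|h_i\|^2_{Y\cap T_i}.$$
Every summand is positive, and the inequality must hold for at least one $i\in I$. ■

The middle paragraph of this proof is the usual argument for the level-1 inequality (see [12, Section 5.4]). Averaging over variables that the input does not select is also the idea of [10].

## 2 The Sparsity Results

We begin with decision trees, for which Lemma 1 can be applied directly.

**Theorem 2** *Every decision tree with $m$ leaves has an $m^{\log3}$-sparse exact hypothesis. Conversely, for every $n=2^k$ with $k\ge1$ there is a tree of depth $\log n$, on fewer than $n$ variables, such that every exact hypothesis for it has $\Omega(n^{\log3}/\log n)$ non-zero coefficients.*

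**Proof:** For the upper bound we construct, by induction, an exact hypothesis that never vanishes. A leaf gets the constant $1$ or $-1$. Suppose the two subtrees of the root have $m_1\le m_2$ leaves, and hypotheses $g_1$ and $g_2$. Let $l$ be the literal that leads to the first subtree. For a sufficiently large real $C$, the function $g_2+C\,l\,g_1$ is exact and never vanishes. A literal has two coefficients, so with $\alpha=\log3$ the sparsity is at most
$$m_2^\alpha+2m_1^\alpha\le(m_1+m_2)^\alpha .$$
The inequality holds because $(1+z)^\alpha-1-2z^\alpha$ is concave on $[0,1]$ and vanishes at both ends.

For the lower bound let $d=k-1$. Take the complete binary tree of depth $d$, with a different variable at every internal node, and let $T_i$ describe the path to leaf $i$. Then $f=\bigvee_i(T_i\wedge y_i)$ is a decision tree of depth $k$ on $n-1$ variables.

Let $B(d,c)=\sum_{j<c}\binom dj$. We claim that if a set $J$ has more than $B(d,c)$ of the $2^d$ leaves, then there is a subcube $Y$ of the $x$ space with the following property: every leaf reached from $Y$ belongs to $J$, and is reached by exactly a $2^{-c}$ fraction of $Y$.

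For $c=0$, fix the path to one leaf of $J$. For $c\ge1$ use induction on $d$, the case $d=0$ being vacuous. If one subtree of the root has more than $B(d-1,c)$ leaves of $J$, fix the root variable so as to enter that subtree. Otherwise each subtree has more than $B(d,c)-B(d-1,c)=B(d-1,c-1)$ leaves of $J$. In that case leave the root variable free and combine the two subcubes given by induction, which constrain disjoint sets of variables. This proves the claim.

Now let $h$ be a $t$-sparse exact hypothesis, so that every $x$ is reliable. For $J$ and $Y$ as in the claim, apply Lemma 1, and then item 1 inside the subcube $Y$. We get a leaf $i\in J$ with
$$0<\|h_i\|_Y^2\le L\|h_i\|_{Y\cap T_i}^2\le L\,t_i\,2^{-c}\,\|h_i\|_Y^2 ,$$
and therefore $Lt_i\ge2^c$. It follows that at most $B(d,c)$ leaves have $Lt_i<2^c$. So for each $0\le c\le d$, at least $\sum_{j\ge c}\binom dj$ leaves have $Lt_i\ge2^c$. With (1) this gives
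$$8t\ln(2t)\ \ge\ \sum_iLt_i\ \ge\ \sum_{j=0}^d\binom dj2^j\ =\ 3^{k-1},$$
and hence $t=\Omega(3^k/k)$. ■

The upper bound is a weighted form of Blum's conversion of trees to decision lists [1]. The claim about $J$ is a form of the relation between the size and the rank of a tree, due to Ehrenfeucht and Haussler [5].

The saving for trees comes from an ordering. The hypothesis for one subtree need not vanish on the other subtree, because it is outweighed there. To prevent this we use terms that conflict with each other symmetrically, as the lines of a projective plane do. Göös [7] used the same device in a different lower bound: each point names a line through it, and at most one line is named by all its points. In our version each point looks up its choice in a table. The next lemma shows that, for a random table, a sparse function cannot avoid the addresses holding any given entry.

For a block length $b$, put $\theta=2^b/b^5$. Call a coloring of $\{0,1\}^b$ *good* if the class $\Lambda$ of each available color satisfies
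$$\|u\|_\Lambda^2\ge b^{-3}\|u\|^2\quad\text{for every $\theta$-sparse $u$ on }\{0,1\}^b .$$

**Lemma 2** *Let $b$ be sufficiently large. Color the points of $\{0,1\}^b$ independently and uniformly from a set of at most $b$ colors. Then the coloring is good with probability at least $1-2^{-b}$.*

**Proof:** Put $N=2^b$, and let $\tau$ range over the powers of two in $[1/2,\sqrt\theta]$. There are at most $b$ such values. Let $M_\tau=\lceil32b\theta/\tau^2\rceil\le33b\theta/\tau^2$. Consider all averages $v$ of $M_\tau$ functions, each equal to $0$ or to some $\pm\sqrt\theta\,\chi_Z$. Let $\mathcal A_\tau$ consist of those sets $\{z:|v(z)|\ge3\tau/4\}$ that have at least $N/(6b\tau^2)$ elements. Then
$$|\mathcal A_\tau|\le(2N+1)^{M_\tau}\le\exp\Big(\frac{33N}{b^3\tau^2}\Big).$$
For $A\in\mathcal A_\tau$ and a color class $\Lambda$, the Chernoff bound gives
$$Prob\Big[\,|A\cap\Lambda|<\frac{|A|}{2b}\,\Big]\le e^{-|A|/(8b)}\le\exp\Big(-\frac N{48b^2\tau^2}\Big).$$
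Since $N/\tau^2\ge b^5$, for large $b$ the probability that any of these events occurs is at most $b^2e^{-b^3/96}\le2^{-b}$. Assume that none occurs.

Let $u$ be $\theta$-sparse with $\|u\|=1$. By item 1, $\sum_Z|\hat u(Z)|\le\sqrt\theta$ and $|u|\le\sqrt\theta$. The points where $|u|\ge1/2$ contribute at least $3/4$ to $E[u^2]$. Thus for some $\tau$ the points with $\tau\le|u|<2\tau$ contribute at least $3/(4b)$, and so there are at least $N/(6b\tau^2)$ of them.

Apply item 2 with $M_\tau$ choices and $\eta=\tau/4$. The failure probability at each point is at most $2e^{-b}<1/N$. Hence some average $v$ is within $\tau/4$ of $u$ everywhere. The set $A=\{z:|v(z)|\ge3\tau/4\}$ contains all points where $|u|\ge\tau$, so it belongs to $\mathcal A_\tau$. Moreover $|u|\ge\tau/2$ on $A$. Therefore
$$\|u\|_\Lambda^2\ge\frac1N\cdot\frac{\tau^2}4\cdot\frac{|A|}{2b}\ge\frac1{48b^2}\ge b^{-3}.\qquad■$$

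Lemma 2 is a weak, one-sided form of the restricted isometry property of random Fourier measurements [14], and we do not claim it as new. Its proof counts sampled approximations, as Haviv and Regev do in [8].

We now fix the parameters. Given a large $k$, put $\sigma=(k/\log^2k)^{1/3}$. Let $w$ be the largest integer for which $s=2^{w-1}+1\le\sigma/3$, and let $b=\lfloor(k-1)/s\rfloor-w$. Then $s=\Theta(\sigma)$, and $b\ge2\sigma^2\log^2k$ for large $k$. It follows that
$$b\ge16s^2\log^2b,\qquad b=\Theta\big((k\log k)^{2/3}\big),\qquad s(b+w)+1\le k\le sb+O(b). \tag{2}$$

Take the projective plane over the field with $s-1$ elements. It has $K=s^2-s+1$ points and $K$ lines. Each line has $s$ points, each point lies on $s$ lines, and any two lines meet. At every point $e$, give the lines $\ell$ through $e$ distinct names $\mathrm{name}_e(\ell)\in\{0,1\}^w$.

The variables $x$ consist of one block $x_e\in\{0,1\}^b$ for each point. Given colorings $c_e:\{0,1\}^b\to\{0,1\}^w$, define
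$$W_\ell=\{x:\ c_e(x_e)=\mathrm{name}_e(\ell)\text{ for all }e\in\ell\}.$$
Since any two lines meet, these sets are pairwise disjoint. Put
$$\gamma=b^{-3s},\qquad R=\theta^{s-1}.$$
A single set $W_\ell$ detects every $\theta$-sparse function. The main step is that their union detects every $\theta^{s-1}$-sparse function, even after a small part of each set is removed.

**Lemma 3** *Suppose all the colorings $c_e$ are good. For each line $\ell$, let $Y_\ell\subseteq W_\ell$ be a set that depends only on the blocks of $\ell$ and satisfies $U(W_\ell\setminus Y_\ell)\le\gamma/(2\theta)$. Let $Y=\bigcup_\ell Y_\ell$. Then every $R$-sparse function $g(x)$ satisfies*
$$\|g\|_Y^2\ge2^{-b/2}\|g\|^2 .$$

**Proof:** First let $u$ be a $\theta$-sparse function of the blocks of one line $\ell$. When all blocks but one are fixed, $u$ is still $\theta$-sparse. Applying goodness to the $s$ blocks in turn therefore gives $\|u\|_{W_\ell}^2\ge\gamma\|u\|^2$. By item 1, the set $W_\ell\setminus Y_\ell$ accounts for at most $(\gamma/2)\|u\|^2$. So
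$$\|u\|_{Y_\ell}^2\ge\frac\gamma2\|u\|^2. \tag{3}$$

Regard the index $Z$ of a parity as a tuple with one component for each block. Given a set $\mathcal S$ of indices, its *$\ell$-fibers* are the classes of indices in $\mathcal S$ that agree on all blocks outside $\ell$. Call a fiber *small* if it has at most $\theta$ elements.

Let $\mathcal S_0=\{Z:\hat g(Z)\ne0\}$. Obtain $\mathcal S_{j+1}$ from $\mathcal S_j$ by deleting every index that lies in a small $\ell$-fiber of $\mathcal S_j$ for at least one line $\ell$. Let $g_j=\sum_{Z\in\mathcal S_j}\hat g(Z)\chi_Z$. We show that $Y$ detects the part deleted in each round, and that there are few rounds.

For any line $\ell$ we can write $g_j=\sum_F\chi^F u_F$, summing over the $\ell$-fibers $F$ of $\mathcal S_j$. Here the $\chi^F$ are distinct parities of variables outside $\ell$, and $u_F$ is an $|F|$-sparse function of the blocks of $\ell$. Since $Y_\ell$ does not depend on the variables outside $\ell$, orthogonality and (3) give
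$$\|g_j\|_{Y_\ell}^2=\sum_F\|u_F\|_{Y_\ell}^2\ge\frac\gamma2\sum_{F\text{ small}}\ \sum_{Z\in F}\hat g(Z)^2 .$$
The sets $Y_\ell$ are disjoint, so summing over the lines yields
$$\|g_j-g_{j+1}\|\le D\,\|g_j\|_Y,\qquad\text{where } D=\sqrt{2/\gamma}.$$
By the triangle inequality, $\|g_{j+1}\|_Y\le(1+D)\|g_j\|_Y$. Therefore
$$\|g_j-g_{j+1}\|\le D(1+D)^j\,\|g\|_Y. \tag{4}$$

Next, every $\ell$-fiber of $\mathcal S_j$ that meets $\mathcal S_{j+1}$ has more than $\theta$ elements. So the projection of $\mathcal S_{j+1}$ to the blocks outside $\ell$ has at most $|\mathcal S_j|/\theta$ elements. Each block lies outside exactly $K-s$ lines, and item 3 gives
$$|\mathcal S_{j+1}|^{K-s}\le\big(|\mathcal S_j|/\theta\big)^K .$$
For non-empty $\mathcal S_j$ put $\Delta_j=K/s-\log_\theta|\mathcal S_j|$. When $\mathcal S_{j+1}$ is non-empty, the last inequality becomes
$$\Delta_{j+1}\ge\frac K{K-s}\,\Delta_j .$$
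We have $\Delta_0\ge K/s-(s-1)=1/s$, and $K/(K-s)\ge e^{s/K}\ge e^{1/s}$. Thus $\Delta_j\ge e^{j/s}/s$. On the other hand, $\Delta_j\le K/s\le s$. Hence $\mathcal S_r$ is empty for $r=\lfloor2s\ln s\rfloor+1\le2s\log s$.

Summing (4) over $j<r$ gives $\|g\|\le(1+D)^r\|g\|_Y$. Finally $(1+D)^2\le8/\gamma$, and by (2),
$$r\log(8/\gamma)\le(2s\log s)(4s\log b)\le b/2 .\qquad■$$

**Theorem 3** *For every sufficiently large $n=2^k$ there is an explicit Disjoint $\log n$ DNF, on at most $n$ variables, such that every hypothesis for it with error $n^{-3}$ has at least*
$$n^2\cdot2^{-O\left((\log n\,\log\log n)^{2/3}\right)}=n^{2-o(1)}$$
*non-zero coefficients. In particular this holds for every exact hypothesis.*

**Proof:** Besides the blocks $x_e$, introduce a table of variables for each point $e$. It has a $w$-bit entry $c_e(z)$ for each $z\in\{0,1\}^b$. For each line $\ell$ and each tuple $a=(a_e)_{e\in\ell}$ of $b$-bit strings, introduce one more variable $y_{\ell,a}$. Define
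$$f=\bigvee_{\ell,a}\Big(y_{\ell,a}\wedge\bigwedge_{e\in\ell}\big([x_e=a_e]\wedge[c_e(a_e)=\mathrm{name}_e(\ell)]\big)\Big).$$

Each term has $s(b+w)+1\le k$ literals. Two terms with the same line conflict on some block $x_e$. Two terms with different lines conflict at the point $e$ where the lines meet: they require either different values of $x_e$, or different values of the same table entry. So $f$ is a Disjoint $\log n$ DNF. Its number of variables is
$$K(b+w2^b+2^{sb})\le3s^22^{sb}\le2^{s(b+w)}\le n.$$

Let $t=R\gamma2^{sb}/(2\theta)$. By (2),
$$4^{k-O(b)}\le4^{(s-1)b}\,b^{-8s}\le t\le2^{(2s-2)b-1}.$$
It therefore suffices to show that $f$ has no $t$-sparse hypothesis with error $\epsilon=8^{-k}$. Suppose that $h$ is one.

Choose the tables uniformly at random. Since $2^w\le b$ and $K\le b$, Lemma 2 shows that all $K$ tables are good colorings with probability greater than $1/2$. By Markov's inequality, the error of $h$ given the tables is at most $2\epsilon$ with probability at least $1/2$. Fix tables for which both events hold.

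The restriction of $h$ is still $t$-sparse, and the restriction of $f$ has the form $\bigvee_i(T_i(x)\wedge y_i)$ of Lemma 1, with $i=(\ell,a)$. Each satisfiable $T_i$ fixes exactly the blocks of its line, and has measure $2^{-sb}$. The conjunctions belonging to a line $\ell$ have union $W_\ell$. Also $L=8\ln(2t)\le12b^2$.

Call $i$ *light* if $t_i\le R$. By (1), at most $t/R=\gamma2^{sb}/(2\theta)$ indices are not light. Let $Y_\ell$ be the union of the $T_i$ over the light indices of line $\ell$. Then $U(W_\ell\setminus Y_\ell)\le\gamma/(2\theta)$, so Lemma 3 applies to $Y=\bigcup_\ell Y_\ell$.

Let $V$ be the set of assignments $x$ that are not reliable. Markov's inequality gives $U(V)\le8t\epsilon$. Since $k\ge sb+1$,
$$R\cdot U(V)\le2^{(s-1)b}\cdot2^{(2s-2)b}\cdot2^{-3sb}=2^{-3b}.$$
Lemma 3 for the constant function 1 gives $U(Y)\ge2^{-b/2}$, so $Y\setminus V$ is not empty.

Apply Lemma 1 to $Y\setminus V$. It gives an index $i$ with $h_i\ne0$ and $\|h_i\|^2_{Y\setminus V}\le L\|h_i\|^2_{T_i}$. This index is light, because $T_i$ meets $Y$. Hence $h_i$ is $R$-sparse, and item 1 gives
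$$\begin{aligned}
\|h_i\|_Y^2&\le L\|h_i\|_{T_i}^2+\|h_i\|_V^2\\
&\le\big(LR\,2^{-sb}+R\cdot U(V)\big)\|h_i\|^2\\
&\le\big(12b^22^{-b}+2^{-3b}\big)\|h_i\|^2 .
\end{aligned}$$
For large $b$ this is less than $2^{-b/2}\|h_i\|^2$, which contradicts Lemma 3. ■

The function of Theorem 3 has $m=K2^{sb}=n^{1-o(1)}$ terms. So the bound $mn$ of Theorem 1 is optimal up to a factor $n^{o(1)}$, even when only the sign of the hypothesis matters. The theorem also limits the uniform distribution result of [9]. At error $n^{-3}$, which is inverse polynomial in $m$, the $O(m^2\log m)$ parities given by item 2 cannot be reduced to $m^{2-\delta}$ for any constant $\delta>0$. We do not know the right exponent when the error is a constant.
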